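# An Exact Criterion for Exploding Kurtosis and Vanishing Empirical Variance in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He-initialization keeps the theoretical output variance of a ReLU network constant in depth. Grzejdziak-Zdziarski, Tax and Loog showed that the output kurtosis nevertheless diverges when the widths are bounded, and argued that the empirical variance then vanishes. We determine exactly when each of these happens, for all sequences of widths, all negative slopes and all symmetric weight distributions of finite variance. One scalar random series $\Lambda$ decides both questions. The empirical variance vanishes if and only if $\Lambda$ is infinite, whereas the kurtosis explodes if and only if the expectation of $\Lambda$ is infinite. More generally, the standardized moment of order $p>2$ explodes if and only if $\mathbb E\Lambda^{p/2-1}=\infty$. For nonlinear networks, we also show that the empirical variance decays exponentially in the sum of the reciprocal widths, with constants independent of the sample size and the input dimension.

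**Keywords:** empirical variance · kurtosis · He-initialization · size-biasing · ReLU.

## 1 Introduction

He-initialization [10] controls the variance of a network's output when both the weights and the input are random. In practice the weights are drawn once, and what one sees is the variance over the data for that draw. Grzejdziak-Zdziarski, Tax and Loog [5] studied the gap between these quantities. Their main theorem says that the output kurtosis tends to infinity with depth if all widths lie between 2 and some $w_{max}$. Using a gamma approximation for the variance of an i.i.d. sample, they inferred that the empirical variance tends to zero. This leaves open which networks avoid the two problems, whether the two are equivalent, and whether more data helps.

Here, we answer these questions. For widths $w_0,w_1,\dots$, consider

$$\Lambda=\sum_{0\le k\le m}\frac{X_{k+1}\cdots X_m}{w_k\,w_{k+1}\cdots w_m},\tag{1}$$

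where the $X_l$ are independent size-biased copies of a squared, rectified weight. We prove that the standardized output moment of order $p>2$ explodes exactly when $\mathbb E\Lambda^{p/2-1}=\infty$ (Theorem 1). On nondegenerate data, the empirical variance vanishes exactly when $\Lambda=\infty$ almost surely (Theorem 2). Bounded widths force $\Lambda=\infty$, so the theorem of [5] is a special case. In general the two conditions differ, and a network can have infinite kurtosis while retaining its empirical variance.

The vanishing is not a finite-sample effect. For every nonlinear leaky ReLU, the expected standard deviation over any input distribution is at most $2e^{-c\sum_l1/w_l}$ times the theoretical one. The constant $c>0$ depends only on the slope and the weight distribution (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the main theorem, and Section 5 applies it to the empirical variance. Section 6 evaluates the criterion in examples. Section 7 considers other layers and initializations.

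## 2 Related work

The sum $\sum_l1/w_l$ was identified by [7] as the quantity controlling gradient fluctuations. Closest to our moment result is [9]. For ReLU networks whose weights have finite fourth moments, it shows that the second moment of the squared activation length is exponential in this sum. It also shows that the squared length converges almost surely, and in $L^2$ if the sum is finite. Thus the case $p=4$ of our moment criterion is essentially known for ReLU. A diverging second moment, however, does not decide whether the limit is zero.

Typical behavior is known under further assumptions. [8] proved a log-normal approximation for one input when $\sum_l1/w_l^2$ is small and the weights are atomless with all moments finite. For Gaussian weights and bounded widths, [14] found a negative drift in the logarithm of the second moment over the data, also for convolutional layers. [13] proved a law of large numbers and a central limit theorem at constant width and nonzero slope, under density assumptions on the weights. [15] studied the decay of sample variance caused by the alignment of inputs in wide networks. Our criterion is necessary and sufficient, and it needs no density, no moment beyond the second and no regularity of the widths.

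Our proofs build on several established ideas. Taking square roots of a martingale goes back to [11]. Size-biasing along a path was used by [16] to prove the Kesten–Stigum theorem [12], and by [2] for directed polymers. [1] relates it to random series of products in branching random walks. The replacement of ReLU by independent masks and the analogy with polymers appear in [8]. Polymers on complete graphs of a fixed size were studied by [4].

## 3 Preliminaries

Fix a slope $a\in\mathbb R$ and widths $w_0\ge1$ and $w_l\ge2$ for $l\ge1$. Let $\phi_a(z)=z$ for $z\ge0$ and $\phi_a(z)=az$ otherwise. Let $\xi$ be any symmetric random variable with $\mathbb E\xi^2=1$. The He-initialized network is

$$\mathbf y^{(0)}=\mathbf x,\qquad \mathbf y^{(l)}=\mathbf W^{(l)}\phi_a(\mathbf y^{(l-1)}),\qquad W^{(l)}_{ij}=\sqrt{\tfrac{2}{(1+a^2)w_{l-1}}}\;\xi^{(l)}_{ij},$$

where the $\xi^{(l)}_{ij}$ are independent copies of $\xi$. Let $\mathcal F_l$ be generated by the first $l$ matrices, and set

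$$\mathbf h^{(l)}=\sqrt{\tfrac{2}{(1+a^2)w_l}}\,\phi_a(\mathbf y^{(l)}),\qquad M_l(\mathbf x)=\|\mathbf h^{(l)}\|^2,\qquad H_d=\sum_{l=1}^d\frac1{w_l}.$$

Then $y^{(l+1)}_i=\sum_j\xi^{(l+1)}_{ij}h^{(l)}_j$.

Put $\psi(z)=2\phi_a(z)^2/(1+a^2)$, so that $\psi(z)+\psi(-z)=2z^2$. Let $\eta$ be an independent variable equal to $\psi(1)$ or $\psi(-1)$ with equal probabilities. Then $0\le\eta\le2$, $\mathbb E\eta=1$, and $\psi(Z)$ has the law of $\eta Z^2$ for symmetric $Z$. Given $\mathcal F_{l-1}$, the squares $q_{l,i}=(h_i^{(l)})^2$ at a fixed input are therefore i.i.d. copies of

$$\frac{\eta}{w_l}\Big(\sum_j\xi_j\sqrt{q_{l-1,j}}\Big)^2.\tag{2}$$

In particular, $M_l(\mathbf x)$ is a nonnegative martingale and converges almost surely.

The data are described by a probability measure $\mu$ on $\mathbb R^{w_0}$ with finite second moment, for example the uniform measure on a data set. We write $\bar M_l=\int M_l\,d\mu$ and assume that $\sigma^2=\bar M_0>0$. Over weights and inputs together, every output has mean zero and *theoretical variance* $\sigma^2$. The *standardized moments* and the *empirical variance* are

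$$\kappa_{p,d}=\sigma^{-p}\,\mathbb E\int|y_1^{(d)}|^p\,d\mu\in[0,\infty],\qquad S_d^2=\mathrm{Var}_{\mathbf x\sim\mu}\big[y_1^{(d)}(\mathbf x)\big].$$

The kurtosis is $\kappa_{4,d}$. The empirical variance is random, because it depends on the weights.

**Definition 1 (Width series).** *Let $X,X_1,X_2,\dots$ be i.i.d. and independent of the network, with $\mathbb Ef(X)=\mathbb E[\eta\xi^2f(\eta\xi^2)]$ for all measurable $f\ge0$. For $0\le k\le m$, put*

$$T_{k,m}=\frac{X_{k+1}\cdots X_m}{w_k\cdots w_m},\qquad \Lambda_{n,d}=\sum_{n\le k\le m\le d}T_{k,m},\qquad\Lambda_n=\Lambda_{n,\infty},\qquad\Lambda=\Lambda_0.$$

Since $T_{k,k}=1/w_k$, we have $\Lambda\ge H_\infty$.

**Lemma 1.** *The probability $\mathbb P(\Lambda<\infty)$ is 0 or 1. For $r>0$, the conditions $\Lambda<\infty$ and $\mathbb E\Lambda^r<\infty$ are unchanged if $\Lambda$ is replaced by any $\Lambda_n$. The second condition implies $\mathbb EX^r<\infty$, or equivalently $\mathbb E|\xi|^{2+2r}<\infty$.*

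*Proof.* The term $T_{n,n+1}$ shows that $\mathbb E\Lambda_n^r<\infty$ implies $\mathbb EX^r<\infty$. Moreover,
$$\Lambda_{n+1}\le\Lambda_n\le1+(1+X_{n+1})\Lambda_{n+1},$$
and $\Lambda_{n+1}$ depends only on $X_{n+2},X_{n+3},\dots$. This gives both equivalences and shows that $\{\Lambda<\infty\}$ is a tail event. ∎

For a unit vector $\mathbf u$ of any dimension, write $Z_{\mathbf u}=\sum_j\xi_ju_j$. Put $\nu=\mathbb E|\xi|>0$.

**Lemma 2.** *We have $\mathbb E|Z_{\mathbf u}|\ge\nu/\sqrt3$, and $1\le\mathbb E|Z_{\mathbf u}|^p\le C_p\mathbb E|\xi|^p$ for $p\ge2$. The family of all $Z_{\mathbf u}^2$ is uniformly integrable.*

*Proof.* For independent signs $\varepsilon_j$, Khintchine's inequalities [6] give $\mathbb E|\sum\varepsilon_jt_j|\ge\|\mathbf t\|/\sqrt3$ and $\mathbb E|\sum\varepsilon_jt_j|^p\le C_p\|\mathbf t\|^p$. The moment bounds follow by conditioning on the $|\xi_j|$ and using Jensen's inequality. Truncating each $\xi_j$ at level $K$ splits $Z_{\mathbf u}$ into a part with fourth moment at most $3K^4$ and a part with second moment $\mathbb E[\xi^2;|\xi|>K]$. This proves uniform integrability. ∎

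## 4 Theory

We prove three propositions and combine them in Theorem 1. Proposition 1 shows that the signal is lost when $H_\infty=\infty$. Proposition 2 shows that it is retained when $\Lambda<\infty$, and Proposition 3 gives the converse.

For the first step, we measure the correlation between neurons over the data. If $\bar M_l>0$, let

$$\mathbf A^{(l)}=\frac1{\bar M_l}\int\mathbf h^{(l)}(\mathbf h^{(l)})^Td\mu,\qquad\delta_l=\Big(\sum_{j\ne k}(A^{(l)}_{jk})^2\Big)^{1/2}.$$

The matrix is positive semidefinite with trace one, so $\delta_l\le1$. Set $\delta_l=0$ if $\bar M_l=0$. Lemma 3 shows that correlation causes a loss in the next layer. Lemma 4 shows that the nonlinearity always creates correlation.

**Lemma 3.** *For $l\ge0$,*
$$\mathbb E\Big[\sqrt{\bar M_{l+1}}\,\Big|\,\mathcal F_l\Big]\le\sqrt{\bar M_l}\,\Big(1-\frac{\nu^4\delta_l^2}{324\,w_{l+1}}\Big).$$

*Proof.* Condition on $\mathcal F_l$, assume $\bar M_l>0$, and put $w=w_{l+1}$. Represent the new weights as $s_i\varepsilon_{ij}|\xi_{ij}|$ with independent uniform signs $s_i,\varepsilon_{ij}$. Averaging $\bar M_{l+1}/\bar M_l$ over the $s_i$ and then over the magnitudes gives $1+D\ge0$, where

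$$D=\frac{\nu^2}{w}\sum_i\sum_{j\ne k}A^{(l)}_{jk}\varepsilon_{ij}\varepsilon_{ik},\qquad\mathbb ED=0,\qquad\mathbb ED^2=\frac{2\nu^4\delta_l^2}{w}.$$

By Jensen's inequality, it suffices to bound the mean of $V=\sqrt{1+D}$. Bonami's lemma [17] states that a polynomial of degree two in independent signs satisfies $\mathbb ED^4\le81(\mathbb ED^2)^2$. The Hölder and Cauchy–Schwarz inequalities now give

$$\frac{\mathbb ED^2}{81}\le(\mathbb E|D|)^2\le\mathbb E(V-1)^2\;\mathbb E(V+1)^2\le8(1-\mathbb EV).\qquad∎$$

**Lemma 4.** *If $a\ne1$, there is $c_0>0$, depending only on $a$ and the law of $\xi$, such that for $l\ge1$,*
$$\mathbb E\Big[\sqrt{\bar M_l}\,\delta_l^2\,\Big|\,\mathcal F_{l-1}\Big]\ge c_0\sqrt{\bar M_{l-1}}.$$

*Proof.* Condition on $\mathcal F_{l-1}$, assume $\bar M_{l-1}>0$, and put $R=\bar M_l/\bar M_{l-1}$. By Cauchy–Schwarz,
$$\bar M_l\delta_l\ge\frac1{w_l}\sum_{j\ne k}\int h_j^{(l)}h_k^{(l)}d\mu.$$
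Distinct neurons are conditionally independent, and $\mathbb E\phi_a(Z)=\frac{1-a}2\mathbb E|Z|$ for symmetric $Z$. Lemma 2 and $w_l\ge2$ therefore give
$$\mathbb E[R\delta_l]\ge b:=\frac{(1-a)^2\nu^2}{12(1+a^2)}.$$

The ratio $R$ is a weighted average, over neurons and inputs, of variables $\psi(Z_{\mathbf u})\le2Z_{\mathbf u}^2$. By Jensen's inequality and Lemma 2, there is $K$, depending only on $b$ and the law of $\xi$, with $\mathbb E(R-K)_+\le b/2$. Since $R\delta_l\le(R-K)_++\sqrt{KR}\,\delta_l$, we obtain $\mathbb E[\sqrt R\,\delta_l]\ge b/(2\sqrt K)$. Cauchy–Schwarz and $\mathbb E\sqrt R\le1$ then give $\mathbb E[\sqrt R\,\delta_l^2]\ge b^2/(4K)$. ∎

**Proposition 1.** *There is $c>0$, depending only on $a$ and the law of $\xi$, such that*
$$\mathbb E\sqrt{\bar M_d}\le2\sigma e^{-cH_d}$$
*whenever $a\ne1$ or $\mu$ is a point mass.*

*Proof.* Let $a\ne1$ and $e_l=\mathbb E\sqrt{\bar M_l}$. This sequence is nonincreasing, with $e_0=\sigma$. Lemmas 3 and 4 give $e_l\le e_{l-2}(1-2c/w_l)$ for $l\ge2$, where $c=c_0\nu^4/648\le1$. Multiplying these inequalities gives
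$$e_d^2\le e_de_{d-1}\le\sigma^2e^{-2c(H_d-1/w_1)},$$
which proves the claim. For a single input, (2) shows that $M_d$ has the same law for $a=1$ as for $a=-1$. ∎

We now fix one input. By positive homogeneity, we may assume that $M_0=1$. For a concave nondecreasing function $f:[0,\infty)\to[0,\infty)$ and $\alpha,\beta\ge0$, define

$$\Phi_l(\alpha,\beta)=\sum_iq_{l,i}\,f(\alpha q_{l,i}+\beta M_l).$$

The next lemma moves this expression back by one layer. It loses no constant in front of $X$, which matters because such a constant would accumulate along the products in (1).

**Lemma 5.** *With $\gamma=\alpha+\beta$ and $\mathbb E_X$ denoting expectation over $X$ alone,*
$$\mathbb E[\Phi_l(\alpha,\beta)\mid\mathcal F_{l-1}]\le\mathbb E_X\,\Phi_{l-1}\Big(\frac{\gamma X}{w_l},\ \beta+\frac{10\gamma}{w_l}\Big).$$

*Proof.* Write $q_j=q_{l-1,j}$, $M=M_{l-1}$, $Z=\sum_j\xi_j\sqrt{q_j}$ and $g(t)=f(\gamma t/w_l+\beta M)$. In the $i$th term of $\Phi_l$, apply Jensen's inequality to the rows other than $i$. By (2), the left side is at most $\mathbb E[\eta Z^2g(\eta Z^2)]$.

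Condition on $\eta$ and on $t_j=q_j\xi_j^2$, and put $B=\sum_jt_j$. Averaging over the signs gives $\mathbb E_\varepsilon Z^2=B$ and, for every $j$,
$$\mathbb E_\varepsilon Z^4\le3B^2-2t_j^2\le B\big(t_j+5(B-t_j)\big).$$
The difference in the last inequality is $2(B-t_j)^2$. For $B>0$, Jensen's inequality under the density $Z^2/B$, together with $\eta\le2$, yields
$$\mathbb E_\varepsilon[\eta Z^2g(\eta Z^2)]\le\eta B\,g\Big(\frac{\eta\,\mathbb E_\varepsilon Z^4}{B}\Big)\le\sum_j\eta t_j\,g\big(\eta t_j+10(B-t_j)\big).$$
The case $B=0$ contributes nothing. The variable $B-t_j$ is independent of $(\eta,t_j)$ and has mean at most $M$. One more application of Jensen's inequality bounds the expectation by $\sum_jq_j\,\mathbb E_Xg(Xq_j+10M)$, as claimed. ∎

**Proposition 2.** *If $\Lambda<\infty$ almost surely, then $(M_d)$ is uniformly integrable. If $r>0$ and $\mathbb E\Lambda^r<\infty$, then $\mathbb EM_d^{1+r}\le CM_0^{1+r}$, with $C$ independent of $d$ and $\mathbf x$.*

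*Proof.* Fix $d$, start from $(\alpha_d,\beta_d)=(0,1)$, and define backwards
$$\gamma_l=\alpha_l+\beta_l,\qquad\alpha_{l-1}=\frac{\gamma_lX_l}{w_l},\qquad\beta_{l-1}=\beta_l+\frac{10\gamma_l}{w_l}.$$
The pair $(\alpha_l,\beta_l)$ is independent of the network and of $X_l$. We can therefore iterate Lemma 5 to get
$$\mathbb E[M_df(M_d)]\le\mathbb E\Phi_0(\alpha_0,\beta_0)\le\mathbb Ef(\gamma_0).\tag{3}$$

Solving the recursion gives, for $1\le k,n\le d$,
$$\gamma_k=w_k\sum_{m=k}^dT_{k,m}\beta_m,\qquad\beta_{n-1}=1+10\sum_{n\le k\le m\le d}T_{k,m}\beta_m.\tag{4}$$
The sequence $\beta_m$ is nonincreasing in $m$, and $\beta_m$ depends only on the $X_j$ with $j\ge m+2$. From $\gamma_{l-1}\le(11+X_l)\gamma_l$ and $\gamma_n\le w_n\beta_{n-1}$, we also have
$$\gamma_0\le w_n\beta_{n-1}\prod_{l=1}^n(11+X_l),\tag{5}$$
where the factors on the right are independent.

*Uniform integrability.* By (4) and monotonicity, $\beta_{k-1}\le\beta_k(1+10\sum_{m\ge k}T_{k,m})$. Hence $\beta_0\le e^{10\Lambda}$. Taking $f(t)=\min(1,t/K)$ in (3) and $n=1$ in (5) gives
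$$\sup_{d\ge1}\mathbb E[M_d;M_d>K]\le\mathbb E\min\big(1,\,w_1(11+X_1)e^{10\Lambda}/K\big).$$
If $\Lambda<\infty$, the right side tends to zero as $K\to\infty$.

*Moments with $r\le1$.* For $0<t<\Lambda_{n,d}$, let $\tau(t)$ be the first $m\ge n$ with $\Lambda_{n,m}>t$. By monotonicity of $\beta_m$, the last sum in (4) is
$$\int_0^{\Lambda_{n,d}}\beta_{\tau(t)}\,dt\le\sum_{i\in\mathbb Z:\ 2^i<\Lambda_{n,d}}2^i\beta_{\tau(2^i)}.$$
The event $\{\tau(2^i)=m\}$ depends only on $X_1,\dots,X_m$, so it is independent of $\beta_m$. Also $\beta_m\le\beta_{n-1}$. Subadditivity of $t^r$ now gives
$$\mathbb E\beta_{n-1}^r\le1+10^r\sum_{i\in\mathbb Z}2^{ir}\,\mathbb P(\Lambda_n>2^i)\,\mathbb E\beta_{n-1}^r\le1+\frac{10^r\,\mathbb E\Lambda_n^r}{1-2^{-r}}\,\mathbb E\beta_{n-1}^r.$$
Here $\mathbb E\beta_{n-1}^r$ is finite, since $\beta_{n-1}$ is multilinear in finitely many $X_j$ and $\mathbb EX^r<\infty$. By dominated convergence, we can fix $n$ so that the last fraction is at most $1/2$. Then $\mathbb E\beta_{n-1}^r\le2$ for all $d\ge n$. Inequalities (3) and (5), with $f(t)=t^r$, prove the claim for these $d$. Smaller $d$ follow because $M_d^{1+r}$ is a submartingale.

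*Moments with $r>1$.* Put $s=1+r$. We know that $H_\infty<\infty$ and $\mathbb E|\xi|^{2s}<\infty$. Given $\mathcal F_{l-1}$ with $M_{l-1}>0$, the variable $U=M_l/M_{l-1}-1$ is the mean of $w_l$ centered i.i.d. variables. Their $s$th absolute moments are uniformly bounded by Lemma 2. The Marcinkiewicz–Zygmund inequality [6] gives $\mathbb E|U|^s\le Cw_l^{-s/2}$, and also $\mathbb EU^2\le C/w_l$. Since $(1+U)^s\le1+sU+C_s(U^2+|U|^s)$, we get $\mathbb EM_l^s\le(1+C'/w_l)\,\mathbb EM_{l-1}^s$. The product of these factors converges. ∎

For the converse, we compare the network with a model without cancellations. Let $\eta_{l,i}$ be independent copies of $\eta$. Give a path $\pi=(\pi_0,\dots,\pi_d)$ through the neurons the weight
$$q_{0,\pi_0}\prod_{l=1}^d\frac{\eta_{l,\pi_l}\big(\xi^{(l)}_{\pi_l\pi_{l-1}}\big)^2}{w_l},$$
and let $N_d$ be the total weight of all paths. This is a nonnegative martingale of mean one. The dichotomy in the next lemma is a standard argument for polymers [3].

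**Lemma 6.** *For convex $g$, we have $\mathbb Eg(M_d)\ge\mathbb Eg(N_d)$. Moreover, $(N_d)$ either tends to zero almost surely or is uniformly integrable.*

*Proof.* Define $\mathbf z^{(0)}=\mathbf h^{(0)}$ and $z_i^{(l)}=\sqrt{\eta_{l,i}/w_l}\,\sum_j\xi_{ij}^{(l)}z_j^{(l-1)}$. The squared entries have the transition law (2), so $\|\mathbf z^{(d)}\|^2$ has the law of $M_d$. Expand $z_i^{(d)}$ as a sum over paths. Distinct paths use distinct sets of edges, so averaging $\|\mathbf z^{(d)}\|^2$ over the signs of the weights gives $N_d$. Jensen's inequality proves the first claim.

Next, split each path at layer $l$. The total weight of the continuations from a given neuron is a nonnegative martingale, independent of the first $l$ layers. The mean $\theta_l$ of its limit does not depend on the neuron. The conditional mean of $N_\infty=\lim N_d$ given the first $l$ layers is thus $\theta_lN_l$. Taking expectations gives $\theta_l=\mathbb EN_\infty$. If this is positive, the $N_l$ are conditional expectations of the single integrable variable $N_\infty/\mathbb EN_\infty$, and hence uniformly integrable. ∎

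For $Y\ge0$, write $L(Y)=\mathbb E\min(1,Y)$.

**Lemma 7.** *Let $(c_j)$ and $(\zeta_j)$ be finite families of nonnegative random variables, independent of each other. If every $\zeta_j$ has the law of $\zeta$, then $L(\sum_jc_j\zeta_j)\ge L(\zeta)\,L(\sum_jc_j)$. Dependence within each family is allowed.*

*Proof.* If $C=\sum_jc_j>0$, concavity gives
$$\min\Big(1,\sum_jc_j\zeta_j\Big)\ge\sum_j\frac{c_j}C\min(1,C\zeta_j)\ge\min(1,C)\sum_j\frac{c_j}C\min(1,\zeta_j).$$
Take expectations, first over the $\zeta_j$. ∎

**Proposition 3.** *Suppose that $\mathbb P(\lim M_d>0)>0$. Then $\Lambda<\infty$ almost surely. If in addition $\sup_d\mathbb EM_d^{1+r}<\infty$ for some $r>0$, then $\mathbb E\Lambda^r<\infty$.*

*Proof.* Proposition 1 gives $H_\infty<\infty$, so $\rho=\prod_{l\ge1}(1-1/w_l)>0$. By Lemma 6, and because $\min(1,M_d)$ is a bounded supermartingale,
$$L(N_d)\ge L(M_d)\ge\lambda:=L(\lim M_d)>0.$$
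In particular, $(N_d)$ is uniformly integrable. We will show that there is $c>0$ such that, for every nondecreasing $f\ge0$ and every $d\ge2$,
$$\mathbb E[N_df(N_d)]\ge c\,\mathbb Ef(c\Lambda_{2,d}).\tag{6}$$

For a path $\pi$, let $\mathbb P^\pi$ be the measure with density $\prod_l\eta_{l,\pi_l}(\xi^{(l)}_{\pi_l\pi_{l-1}})^2$. The left side of (6) is a convex combination of the numbers $\mathbb E^\pi f(N_d)$, so it suffices to bound each of them. Under $\mathbb P^\pi$, the $d$ factors of the density are independent copies of $X$, and we call them $X_1,\dots,X_d$. All variables not occurring in the density keep their laws and remain independent. Also, $\eta_{l,\pi_l}\ge\eta_*$, the smallest positive value of $\eta$.

For $2\le k\le m\le d$, consider the paths that, among layers $1,\dots,d$, meet $\pi$ exactly in layers $k,\dots,m$. Their total weight factors as
$$\eta_{k,\pi_k}\,F_k\,T_{k,m}\,G_m,$$
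with the following two factors.

- $F_k$ is a sum over paths $\omega=(\omega_0,\dots,\omega_{k-1})$ that avoid $\pi$ in layers $1,\dots,k-1$. Its terms are the weight of $\omega$ times $(\xi^{(k)}_{\pi_k\omega_{k-1}})^2$.
- $G_m$ is the total weight of the continuations from $\pi_m$ that avoid $\pi$ in layers $m+1,\dots,d$, with $G_d=1$.

Neither factor involves a reweighted variable. Thus $F_k$, $G_m$ and the vector $(X_l)$ are independent.

By relabeling neurons, the laws of $F_k$ and $G_m$ do not depend on $\pi$. We may therefore compute these laws under $\mathbb P$, with $\pi_1,\dots,\pi_d$ uniform and independent of everything else. Any fixed path then avoids $\pi$ in a prescribed set of these layers with the same probability, which is at least $\rho$.

For $F_k$, apply Lemma 7 with $c_\omega$ the weight of $\omega$, and with $\zeta_\omega$ the avoidance indicator times $(\xi^{(k)}_{\pi_k\omega_{k-1}})^2$. Since $\sum c_\omega=N_{k-1}$,
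$$L(F_k)\ge\rho\,L(\xi^2)\,\lambda.$$
For $G_m$ with $m<d$, let $\zeta_\omega$ be the avoidance indicator times $\eta_{m+1,\omega_{m+1}}(\xi^{(m+1)}_{\omega_{m+1}\pi_m})^2$. Let $c_\omega$ contain the remaining factors, including $1/w_{m+1}$. Then $\sum c_\omega$ is the conditional mean of $N_d$ given layers $m+2,\dots,d$. By Jensen's inequality, $L(\sum c_\omega)\ge\lambda$, and so
$$L(G_m)\ge\rho\,L(\eta\xi^2)\,\lambda.$$

Return to a fixed $\pi$. The classes of paths for different pairs $(k,m)$ are disjoint. Hence $N_d\ge\eta_*\Theta\Lambda_{2,d}$, where
$$\Theta=\frac1{\Lambda_{2,d}}\sum_{2\le k\le m\le d}T_{k,m}\min(1,F_k)\min(1,G_m)\in[0,1].$$
Given $(X_l)$, the mean of $\Theta$ is at least $c_1=\rho^2\lambda^2L(\xi^2)L(\eta\xi^2)>0$. So $\Theta\ge c_1/2$ with conditional probability at least $c_1/2$, which proves (6).

With $f=\mathbf 1_{(K,\infty)}$, (6) gives $\sup_d\mathbb E[N_d;N_d>K]\ge c\,\mathbb P(c\Lambda_2>K)$. Uniform integrability then forces $\Lambda_2<\infty$ almost surely. With $f(t)=t^r$, (6) and Lemma 6 give $\mathbb EM_d^{1+r}\ge c^{1+r}\,\mathbb E\Lambda_{2,d}^r$. Monotone convergence and Lemma 1 complete the proof. ∎

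**Theorem 1.** *Consider a He-initialized network with any slope, any widths $w_l\ge2$ for $l\ge1$, and any symmetric weight distribution of finite variance.*

1. *If $\Lambda=\infty$ almost surely, then $M_d(\mathbf x)\to0$ almost surely for every input $\mathbf x$. Otherwise, $M_d(\mathbf x)$ converges in $L^1$ to a limit of mean $M_0(\mathbf x)$.*
2. *Let $p>2$. If $\mathbb E\Lambda^{p/2-1}=\infty$, then $\kappa_{p,d}\to\infty$ for every input distribution. Otherwise, $\kappa_{p,d}$ is bounded in $d$ for every input distribution with finite $p$th moment.*

*Proof.* The first part follows from Lemma 1 and Propositions 2 and 3. For the second, Lemma 2 gives
$$\int\mathbb EM_d^{p/2}\,d\mu\le\sigma^p\kappa_{p,d+1}\le C_p\,\mathbb E|\xi|^p\int\mathbb EM_d^{p/2}\,d\mu.$$
If $\mathbb E\Lambda^{p/2-1}<\infty$, the right side is bounded by Lemma 1 and Proposition 2.

Suppose instead that $\mathbb E\Lambda^{p/2-1}=\infty$, and let $M_0(\mathbf x)>0$. The sequence $\mathbb EM_d(\mathbf x)^{p/2}$ is nondecreasing. If it were bounded, $M_d(\mathbf x)$ would converge in $L^1$ to a nonzero limit, and Proposition 3 would give a contradiction. It therefore tends to infinity, and so does the left side by monotone convergence. ∎

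## 5 Vanishing empirical variance

The outputs for different inputs share their weights, so they do not form an i.i.d. sample. We handle this dependence with two lemmas about pairs of inputs.

**Lemma 8.** *For all $\mathbf x,\mathbf x'$, the sequence $\mathbb E\|\mathbf h^{(l)}(\mathbf x)-\mathbf h^{(l)}(\mathbf x')\|^2$ is nonincreasing in $l$.*

*Proof.* Writing $2\phi_a(z)=(1+a)z+(1-a)|z|$ shows that
$$(\phi_a(z)-\phi_a(z'))^2+(\phi_a(-z)-\phi_a(-z'))^2\le(1+a^2)(z-z')^2.$$
Given $\mathcal F_l$, the two pre-activations of a neuron in layer $l+1$ are jointly symmetric. Their difference has second moment $\|\mathbf h^{(l)}(\mathbf x)-\mathbf h^{(l)}(\mathbf x')\|^2$. Summing over the neurons proves the claim. ∎

A lower bound must exclude data that the network cannot distinguish at all. For $|a|\ne1$, we call $\mu$ *nondegenerate* if $\phi_a(\mathbf x)$ is not $\mu$-almost surely constant. For $|a|=1$, we require that $\|\mathbf x\|$ is not $\mu$-almost surely constant.

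**Lemma 9.** *If $\mu$ is nondegenerate, there is $v>0$, independent of $w_2,w_3,\dots$, such that $\mathbb ES_d^2\ge v$ for all $d\ge2$.*

*Proof.* We have
$$\mathbb E[S_{l+1}^2\mid\mathcal F_l]=\frac12\iint\|\mathbf h^{(l)}(\mathbf x)-\mathbf h^{(l)}(\mathbf x')\|^2d\mu\,d\mu\ge\Delta_l,$$
where $\Delta_l=\frac12\iint\big(\sqrt{M_l(\mathbf x)}-\sqrt{M_l(\mathbf x')}\big)^2d\mu\,d\mu$. By Cauchy–Schwarz, $\sqrt{M_l(\mathbf x)M_l(\mathbf x')}$ is a supermartingale. Thus $\mathbb E\Delta_l$ is nondecreasing, and it suffices to show that $v=\mathbb E\Delta_1>0$. For $|a|=1$, we already have $\Delta_0>0$.

Let $|a|\ne1$ and suppose that $M_1(\mathbf x)=M_1(\mathbf x')$ almost surely. The difference is a sum of i.i.d. terms, so each term vanishes. Hence $\psi(z)=\psi(z')$ almost surely for $z=y_1^{(1)}(\mathbf x)$ and $z'=y_1^{(1)}(\mathbf x')$. By symmetry, also $\psi(-z)=\psi(-z')$. Since $\psi(z)-\psi(-z)$ is a nonzero multiple of $z|z|$, we get $z=z'$ almost surely, and thus $\phi_a(\mathbf x)=\phi_a(\mathbf x')$. By nondegeneracy, this fails on a set of pairs of positive measure. ∎

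**Theorem 2.** *In the setting of Theorem 1, if $\Lambda=\infty$ almost surely, then $\mathbb ES_d\to0$ for every $\mu$. In particular, $S_d^2\to0$ in probability. Otherwise, for every nondegenerate $\mu$, there is $\epsilon>0$ such that $\mathbb P(S_d^2>\epsilon)\ge\epsilon$ for all $d\ge2$.*

*Proof.* We have $S_{d+1}^2\le\int(y_1^{(d+1)})^2d\mu=\bar M_dY_d$, where, given $\mathcal F_d$, the variable $Y_d$ is a weighted average of variables $Z_{\mathbf u}^2$. In particular,
$$\mathbb ES_{d+1}\le\mathbb E\sqrt{\bar M_d}.\tag{7}$$

Suppose that $\Lambda=\infty$. Given $\epsilon>0$, choose a measurable map $\mathbf x\mapsto\hat{\mathbf x}$ with finite range and $\int\|\mathbf h^{(0)}(\mathbf x)-\mathbf h^{(0)}(\hat{\mathbf x})\|^2d\mu\le\epsilon^2$. The triangle inequality and Lemma 8 give
$$\mathbb E\sqrt{\bar M_d}\le\epsilon+\mathbb E\Big(\int M_d(\hat{\mathbf x})\,d\mu\Big)^{1/2}.$$
The variable in the last expectation is bounded in $L^2$ and tends to zero almost surely by Theorem 1. Its mean therefore tends to zero. As $\epsilon$ was arbitrary, (7) proves the first claim.

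Suppose that $\Lambda<\infty$. By Theorem 1 and dominated convergence in $\mathbf x$, the sequence $\bar M_d$ converges in $L^1$. We have
$$(\bar M_dY_d-KK')_+\le\bar M_d(Y_d-K)_++K(\bar M_d-K')_+.$$
By Lemma 2, choosing first $K$ and then $K'$ large makes the expectation of the right side uniformly small. So $(S_d^2)$ is uniformly integrable. Together with Lemma 9, this proves the second claim. ∎

The next result gives rates at finite depth.

**Theorem 3.** *There is $c>0$, depending only on $a$ and the law of $\xi$, such that the following hold for all widths, all $\mu$ and all $d\ge1$.*

1. *If $a\ne1$, then $\mathbb ES_{d+1}\le2\sigma e^{-cH_d}$.*
2. *For every $a$ and $p>2$, we have $\kappa_{p,d+1}\ge(e^{cH_d}/2)^{p-2}$.*
3. *If $\bar\kappa=\max(3,\mathbb E\xi^4)<\infty$ and $\mu$ is nondegenerate, then, with $v$ from Lemma 9,*
$$\mathbb ES_{d+1}\ge v^{3/2}\,\bar\kappa^{-1/2}\sigma^{-2}e^{-\bar\kappa H_d}.$$

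*Proof.* The first claim follows from (7) and Proposition 1.

For the second, let $y=y_1^{(d+1)}(\mathbf x)$ with both the weights and $\mathbf x\sim\mu$ random. Proposition 1 for point masses gives $\mathbb E|y|\le2\sigma e^{-cH_d}$. Now use Hölder's inequality $(\mathbb Ey^2)^{p-1}\le(\mathbb E|y|)^{p-2}\,\mathbb E|y|^p$.

For the third, note that $\mathbb EZ_{\mathbf u}^4\le\bar\kappa$ and $\mathbb E\psi(Z_{\mathbf u})^2\le2\bar\kappa$. Independence of the rows gives $\mathbb E\bar M_l^2\le(1+2\bar\kappa/w_l)\,\mathbb E\bar M_{l-1}^2$. Hence $\mathbb ES_{d+1}^4\le\bar\kappa\sigma^4e^{2\bar\kappa H_d}$. The claim follows from Lemma 9 and $(\mathbb ES^2)^3\le(\mathbb ES)^2\,\mathbb ES^4$. ∎

For nonlinear networks with normal, uniform or Bernoulli weights and nondegenerate data, $\mathbb ES_{d+1}$ thus lies between two exponentials in $-H_d$. The upper bound holds even if the data set and its dimension grow with the depth.

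## 6 Examples

We now evaluate the criterion. Throughout, $\mu$ is nondegenerate and has the moments under discussion.

### 6.1 Exploding moments

**Corollary 1.** *For $p\ge4$, the sequence $\kappa_{p,d}$ is bounded if and only if $H_\infty<\infty$ and $\mathbb E|\xi|^p<\infty$.*

*Proof.* Put $r=p/2-1\ge1$. Both conditions are necessary by Theorem 1, Lemma 1 and $\Lambda\ge H_\infty$. If they hold, then $\|X\|_r/w_l\le1/2$ for all but finitely many $l$. Hence $\|\Lambda\|_r\le\sum_{k\le m}\|T_{k,m}\|_r\le C\sum_k1/w_k<\infty$. ∎

### 6.2 Widths that preserve the empirical variance

**Corollary 2.**

1. *If $w_l\asymp l^\gamma$ with $\gamma>1$, the empirical variance vanishes if and only if $\mathbb E|\xi|^{2+1/\gamma}=\infty$.*
2. *If $w_l\asymp b^l$ with $b>1$, it vanishes if and only if $\mathbb E[\xi^2\log^+|\xi|]=\infty$.*
3. *If $\mathbb P(|\xi|>t)=O(t^{-3})$, it vanishes if and only if $H_\infty=\infty$. For every other weight distribution, it vanishes for some widths with $H_\infty<\infty$.*

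*Proof.* The series $\Lambda$ converges if $\sum_{k\le m}L(T_{k,m})<\infty$. By the second Borel–Cantelli lemma, it diverges if
$$\sum_k\mathbb P(X>w_kw_{k+1})=\infty.\tag{8}$$
If $w_l\to\infty$, $0<s\le1$ and $\mathbb EX^s<\infty$, then summing a geometric series gives
$$\sum_{m\ge k+2}L(T_{k,m})\le\sum_{m\ge k+2}\mathbb ET_{k,m}^s\le C(w_kw_{k+1}w_{k+2})^{-s}.\tag{9}$$

For the first claim, take $s=1/(2\gamma)$. If $\mathbb EX^s=\infty$, then (8) holds. Otherwise, (9) is $O(k^{-3/2})$. The terms with $m=k+1$ are also summable, because $\sum_{k\ge1}\min(1,t/k^{2\gamma})\le C(1+t^s)$. The terms with $m=k$ are summable since $\gamma>1$.

For the second claim, (8) holds if $\mathbb E\log^+X=\infty$. Otherwise, almost surely $X_l/w_l\le1/2$ for all large $l$, and so $\Lambda<\infty$.

For the third claim, the tail condition is equivalent to $\mathbb P(X>t)=O(t^{-1/2})$. Under it, $L(T_{k,k+1})\le C(w_kw_{k+1})^{-1/2}$, and (9) holds with $s=1/3$ whenever $w_l\to\infty$. If $H_\infty<\infty$, both bounds are summable by the AM–GM inequality.

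If the tail condition fails, there are increasing integers $n_i$ with $n_i\,\mathbb P(X>n_i^2)\ge2^i$. Use successive blocks of $\lceil2^{-i}n_i\rceil+1$ layers of width $n_i$. Then $H_\infty\le3$, while each block contributes at least 1 to (8). ∎

For instance, take $w_l=(l+1)^2$ and Student weights with three degrees of freedom. The kurtosis is infinite at every depth, but the empirical variance does not vanish.

### 6.3 The need for long products

The series cannot be cut off at products of any fixed length $j\ge2$. To see this, take $a=1$ and $t_i=2^{(2j)^i}$ for $i\ge1$. Let $X=t_i^{2j^2+2j}$ with probability $1/t_i$, and $X=1$ otherwise. This law arises from $\mathbb P(\xi^2=t)=\mathbb P(X=t)/t$ for $t\ge1$, with the remaining mass at zero. Use successive blocks of $t_i^j+j$ layers of width $t_i^{2j^2}$.

By Borel–Cantelli, for all large $i$, no $X_l$ in block $i$ or the following $j$ layers exceeds $t_i^{2j^2+2j}$. Every $T_{k,m}$ with $k$ in that block and $m-k<j$ is then at most $t_i^{-2j}$. So the terms with $m-k<j$ have a finite sum.

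On the other hand, each block contains $t_i^j$ indices $k$ with $\mathbb P(T_{k,k+j}\ge1)\ge t_i^{-j}$. These events are independent within each residue class modulo $j$. Hence infinitely many occur, and $\Lambda=\infty$.

## 7 Discussion

Exploding kurtosis and vanishing empirical variance correspond to two kinds of divergence of the same series: in expectation and almost surely. They coincide when the weights have finite kurtosis, and can differ otherwise. Changing the weight variances only multiplies the outputs by deterministic factors. Our results therefore also describe the ratio of empirical to theoretical variance under Glorot initialization.

It was hypothesized in [5] that convolutional networks are affected too. For $a\ne1$, the first two bounds of Theorem 3 extend to them. Consider $w_l$ channels, circular padding and a kernel with $s$ offsets $o$, so that
$$y_i^{(l+1)}(\mathbf x,t)=s^{-1/2}\sum_{j,o}\xi^{(l+1)}_{ijo}\,h_j^{(l)}(\mathbf x,t+o),$$
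and include a uniform position $t$ in all integrals over $\mu$. The proof of Lemma 3 now involves a matrix with $s$ diagonal blocks equal to $\mathbf A^{(l)}/s$. The lemma therefore holds with $\delta_l^2/s$ in place of $\delta_l^2$. Lemma 4 is unchanged, because averaging $M_{l-1}$ over the kernel preserves its integral. Proposition 1 and the two bounds follow with $c/s$ in place of $c$, for every image size.

Appendix A gives a related bound for dependent weights, including orthogonal initialization. We have not determined the optimal constant in the exponent of Theorem 3. Skip connections and bounded activation functions are also outside our analysis.

## A Dependent weights

**Proposition 4.** *Let $|a|\ne1$ and $v_a=\mathrm{Var}[\eta]=\big(\frac{1-a^2}{1+a^2}\big)^2$. Suppose that the joint law of the weight matrices is invariant under changing the sign of any one row or column of any one matrix. If $y=y_1^{(d+1)}(\mathbf x)$ has a finite second moment, then*
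$$\mathbb E|y|\le(\mathbb Ey^2)^{1/2}\,e^{-v_aH_d/12}.$$

*Proof.* Multiply all rows and columns by independent uniform signs, which does not change the law. Condition on the original matrices and on the column signs of the first matrix. Up to its sign, $y$ then has the law of the first entry of
$$\mathbf W^{(d+1)}\mathbf D_d\mathbf W^{(d)}\cdots\mathbf W^{(2)}\mathbf D_1\mathbf z,$$
where $\mathbf z$ is fixed and the $\mathbf D_l$ are diagonal with independent symmetric entries $\pm\sqrt\eta$.

Reveal the magnitudes of $\mathbf D_1$, then its signs, then the magnitudes of $\mathbf D_2$, and so on. Let $Q$ be the current conditional expectation of $y^2$. The unrevealed signs remove all cross terms. Revealing the magnitudes of $\mathbf D_l$ therefore multiplies $Q$ by $R=\sum_jp_j\eta_j$, where $(p_j)$ is an already determined probability vector. We have $0\le R\le2$, $\mathbb ER=1$ and $\mathrm{Var}[R]\ge v_a/w_l$, so
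$$1-\mathbb E\sqrt R=\tfrac12\mathbb E(\sqrt R-1)^2\ge\frac{\mathrm{Var}[R]}{2(1+\sqrt2)^2}\ge\frac{v_a}{12w_l}.$$
Revealing signs cannot increase $\mathbb E\sqrt Q$. Multiply these bounds over the layers, and remove the conditioning by Jensen's inequality. ∎

By Hölder's inequality, the kurtosis of a nonzero output is at least $e^{v_aH_d/6}$. On a data set of $n$ points, $\mathbb ES_{d+1}$ is at most $\sqrt n\,e^{-v_aH_d/12}$ times the theoretical standard deviation. For these initializations, the empirical variance therefore vanishes whenever $H_\infty=\infty$ and the theoretical variance stays bounded, as hypothesized in [5].
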